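\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{rem}{Remark}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{propy}{Property}
\newtheorem{assum}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bm}[1]{{\boldsymbol{#1}}}
\newcommand{\nrm}[1]{\Vert #1\Vert}
\newcommand{\x}{\bm x}
\newcommand{\z}{\bm z}
\newcommand{\f}{\bm f}
\newcommand{\g}{\bm g}
\newcommand{\F}{\bm F}
\newcommand{\s}{\bm s}
\newcommand{\rr}{\bm r}
\newcommand{\w}{\bm w}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}

\title{\LARGE\bf Order-optimal learning-based tracking through free fall for
sufficiently agile underactuated vehicles with reversible thrust}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning-based controllers for underactuated vehicles predict unknown forces
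and torques with an oracle. However, their tracking bounds are typically linear
in the prediction error, allow finitely many model updates, and fail at zero
thrust. We present a singularity-free control law for a vehicle with reversible
thrust whose agility is large compared with its initial rotation rate and the
Lipschitz constant of the force model. For references that the model can fly, a
force error $\rho$ causes an ultimate position error of order
$\rho\,\vartheta(\rho)^2$, where $\vartheta$ is an explicit reaction time of the
reference. The bandwidth may grow as $\rho\to0$, but the angular acceleration
stays bounded. If the thrust is periodic with zeros of maximal order $m$, the
error is $\rho^{(m+4)/(m+2)}$, which is $\rho^2$ without zeros. For small $\rho$
and smooth bounded references that never rest, no controller of comparable
agility improves the order of the state error, and none that is as accurate in
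the state improves the order of the position error. Finally, let the dynamics
lie in a known ball of the squared exponential kernel space, and let the
reference be bounded and flyable. Then a Gaussian process oracle with noisy data
drives the error to zero at fixed bandwidth with high probability, and the total
time with error above $\eps$ is at most $\eps^{-2}$ up to logarithmic factors.
\end{abstract}

\section{Introduction}
Many aerial and underwater vehicles can produce a torque about every axis but a
force along one body-fixed axis only. To accelerate sideways, they first have to
turn. With a known model, backstepping solves the resulting tracking
problem~\cite{frazzoli}, and robust geometric controllers keep the error
ultimately bounded under disturbances if the commanded force does not
vanish~\cite{lee}.

However, the forces exerted by the surrounding fluid are rarely known. Beckers,
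Colombo, Hirche and Pappas~\cite{source} therefore combine backstepping with an
oracle, for instance a Gaussian process (GP), that is trained in flight. Their
main theorem gives an ultimate bound proportional to the largest prediction
error on a compact set in which the state is assumed to stay. The force
prediction must be twice differentiable, learning must stop after finitely many
updates, and the control law divides by the thrust.

The purpose of this article is to determine how the tracking error really
depends on the prediction error, also when the thrust vanishes, and to show that
continued learning removes it. Under additional assumptions, asymptotic
stability is obtained in~\cite{safe}. The recent work~\cite{dual} proves
ultimate bounds for a fully actuated kinematic model. Vanishing errors are known
for GP feedback linearization with noise-free data~\cite{umlauft}, for episodic
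learning in single-input systems~\cite{lederer}, and for kernel adaptive
control~\cite{boffi}. In these three works the uncertainty enters through the
input channel, which is not true of the unknown force considered here. Zero
thrust is treated in~\cite{pct1,pct2}, even for unidirectional actuation. They
achieve practical tracking and show that exact tracking of all trajectories is
impossible. For nonvanishing thrust, a quadratic error law is what the
homogeneity theory of sliding modes suggests~\cite{levantlivne}. We are not
aware of an earlier error law that covers thrust zeros and is matched by a lower
bound for all controllers.

The contribution consists of three theorems. Theorem~\ref{thm:upper} replaces
the linear bound of~\cite[Theorem~1]{source} by $\rho\vartheta(\rho)^2$ for the
position and $\rho\vartheta(\rho)$ for the velocity. It allows zero thrust,
discontinuous force predictions and infinitely many updates.
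Theorem~\ref{thm:lower} gives matching lower bounds for small $\rho$ and smooth
bounded references that never rest. Theorem~\ref{thm:gp} proves convergence to
zero from noisy samples for bounded flyable references and dynamics in a known
kernel ball, without periodicity or excitation. As in the model
of~\cite{source}, the thrust may take either sign. In contrast
to~\cite{source}, it may jump, and the agility must exceed a large multiple of a
Lipschitz constant and of the initial rotation rate.

Section~\ref{sec:ps} states the problem. Section~\ref{sec:lbc} contains the
oracle, the controller and the proofs. An example follows in
Section~\ref{sec:ex}.

\section{Problem Setting}\label{sec:ps}
We use the model of~\cite{source}, scaled to unit mass.\footnote{Vectors are
bold and $\nrm{\cdot}$ is the Euclidean norm. The letter $C$ denotes absolute
constants and $C'$ constants that depend on the problem data. Both may change
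from line to line. We write $\asymp$ for equality up to constant factors.
Solutions are understood in the sense of Carath\'eodory, and bounds on inputs
and highest derivatives hold almost everywhere.} The state $\s$ consists of
$\x=(\bm p,\dot{\bm p})\in\R^6$, the attitude $R\in SO(3)$ and the body angular
velocity $\bm\omega\in\R^3$, and evolves according to
\begin{align}
\begin{split}
\ddot{\bm p}&=R\bm e u+\f(\x),\qquad \dot R=R\check{\bm\omega},\\
J\dot{\bm\omega}&=J\bm\omega\times\bm\omega+\bm\tau+\f_\omega(\s).
\end{split}\label{eq:sys}
\end{align}
Here $\bm e$ is a unit vector, $J$ is the inertia, and $\check{\bm\omega}$ is
the matrix of the cross product with $\bm\omega$. The inputs are $u\in\R$ and
$\bm\tau\in\R^3$. The functions $\f,\f_\omega$ are continuous and unknown, and
the state is measured. For a reference $\bm p_d\in\mathcal C^2$ on $[0,\infty)$
we set $\x_d=(\bm p_d,\dot{\bm p}_d)$. The tracking error is
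$\z=(\z_p,\z_v)=\x-\x_d$.

\subsection{Equivalent system}
Let $\rr=R\bm e$ and $\w=R\bm\omega$. With an estimate $\hat\f_\omega$ and a new
input $\bm\alpha$, the torque
\begin{align}
\bm\tau=JR^\top\bm\alpha-J\bm\omega\times\bm\omega-\hat\f_\omega(\s)
\label{eq:torque}
\end{align}
turns~\eqref{eq:sys} into
\begin{align}
\begin{split}
\ddot\z_p&=\rr u+\f(\x)-\ddot{\bm p}_d,\\
\dot\rr&=\w\times\rr,\qquad \dot\w=\bm\alpha+\bm\Delta,
\end{split}\label{eq:equiv}
\end{align}
where $\bm\Delta=RJ^{-1}(\f_\omega(\s)-\hat\f_\omega(\s))$. Exact tracking
requires $\rr u$ to equal the \emph{demand} $\ddot{\bm p}_d-\f(\x_d)$.

\subsection{Flyable references}
Fix an \emph{agility} $\Omega>0$. A \emph{plan} on an interval is a pair
$(\rr,u)$ with two properties. First, $\rr$ is a curve of unit vectors with
Lipschitz derivative and $\nrm{\ddot\rr}\le\Omega^2$. Second, $u$ is bounded,
measurable, and changes sign at most once, that is, $u\ge0$ on one side of some
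point and $u\le0$ on the other. Since $\nrm{\dot\rr}^2=-\rr^\top\ddot\rr$, a
plan satisfies $\nrm{\dot\rr}\le\Omega$. A bounded function
$\F\colon[0,\infty)\to\R^3$ is \emph{flyable} if on each interval of length
$1/\Omega$ it equals $\rr u$ for some plan. It may vanish at points or on whole
intervals.

For bounded measurable $\F$, the smallest recurring mean thrust over a time
$\theta$ is
\begin{align*}
a(\theta)=\liminf_{t\to\infty}\frac1\theta\int_t^{t+\theta}\nrm{\F(t')}\,dt'.
\end{align*}
For $\rho>0$, the \emph{reaction time} $\vartheta=\vartheta(\rho)$ is defined by
\begin{align}
\Omega^2\vartheta^2\big(\rho+a(\vartheta)\big)=\rho.\label{eq:react}
\end{align}
As $\theta a(\theta)$ is continuous and nondecreasing, there is exactly one
solution, and it lies in $(0,1/\Omega]$. In time $\vartheta$ the vehicle can
tilt by about $\Omega^2\vartheta^2$, so $\vartheta$ is the time needed to
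produce a lateral force $\rho$. Splitting an interval into equal parts gives
\begin{align}
a(j\theta)\ge a(\theta)\qquad\text{for }j=1,2,\dots\label{eq:super}
\end{align}

A \emph{ramp} of length $\theta$ is the $\mathcal C^1$ transition between $0$
and $1$ made of two congruent parabolic arcs. Its slope is zero at both ends,
and its first two derivatives are bounded by $2/\theta$ and $4/\theta^2$. The
next lemma shows that Lipschitz demands are nearly flyable.

\begin{lem}\label{lem:fly}
Every bounded $\Lambda$-Lipschitz function $\F$ is within uniform distance
$32\Lambda/\Omega$ of a flyable one.
\end{lem}
\begin{proof}
Let $\ell=8/\Omega$ and write $\F(j\ell)=\nrm{\F(j\ell)}\rr_j$ with unit vectors
$\rr_j$. On $[j\ell,(j+1)\ell]$, move $\rr$ from $\rr_j$ to $\rr_{j+1}$ along a
shortest arc, with the angle proportional to a ramp. Then
$\nrm{\ddot\rr}\le(4\pi+4\pi^2)/\ell^2\le\Omega^2$, so $\nrm{\F}\rr$ is flyable.
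Its distance from $\F$ is at most
$2\Lambda\ell+\nrm{\F(j\ell)}\nrm{\rr_{j+1}-\rr_j}\le4\Lambda\ell$.
\end{proof}

\section{Learning-based control}\label{sec:lbc}
The controller works in cycles. In each cycle it fits a plan to the demand
predicted by the oracle. It then adds a short maneuver that would cancel the
measured error exactly if the fit and the model were exact. The duration of the
maneuver is the shortest one that the available thrust permits.

\subsection{Learning}
At time $t$, the oracle provides estimates $\hat\f_{n(t)}$ and
$\hat\f_{\omega,n(t)}$, and the latter is used in~\eqref{eq:torque}. The index
$n(t)$ has finitely many jumps on bounded intervals, with no limit on their
total number. Each $\hat\f_n$ is Borel measurable and each $\hat\f_{\omega,n}$
is continuous. The predicted demand is
$\hat\F_n(t)=\ddot{\bm p}_d(t)-\hat\f_n(\x_d(t))$.

\begin{assum}\label{ass:err}
There are $L\ge0$, $D>0$ and bounded functions $\bar\rho,\bar\rho_\omega\ge0$
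such that, along the motion and for $t\le t'\le t+1/\Omega$,
\begin{align*}
\nrm{\f(\x(t'))-\hat\f_{n(t)}(\x_d(t'))}&\le\bar\rho(t)+L\nrm{\z(t')},\\
\nrm{\bm\Delta(t)}&\le\bar\rho_\omega(t)\le D.
\end{align*}
\end{assum}

\begin{assum}\label{ass:fly}
There are a flyable $\F$ and a bounded function $\kappa$ such that
$\nrm{\hat\F_{n(t)}(t')-\F(t')}\le\kappa(t)$ for $t\le t'\le t+1/\Omega$.
\end{assum}

The controller does not know $\F$, $\kappa$, $\bar\rho$ or $\bar\rho_\omega$.
The first inequality of Assumption~\ref{ass:err} holds if the prediction error
is at most $\bar\rho(t)$ on a set containing the motion and the reference, and
either $\f$ or $\hat\f_n$ is $L$-Lipschitz there. Our arguments are pathwise.
Hence, if the assumptions hold on an event of probability $\delta$, so do the
conclusions.

\begin{rem}\label{rem:cases}
Assumption~\ref{ass:fly} covers three typical cases.
(a) Learning stops, as in~\cite{source}, and all predicted demands are bounded.
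If the last one has two bounded derivatives and stays away from zero, it is
flyable for large $\Omega$, and eventually $\kappa=0$.
(b) If the true demand is flyable, $\kappa$ is the prediction error along the
reference.
(c) If the true demand is only bounded and $\Lambda$-Lipschitz,
Lemma~\ref{lem:fly} adds $32\Lambda/\Omega$ to this error.
\end{rem}

\subsection{Gaussian process as oracle}\label{sec:gp}
We next construct an oracle that keeps learning from noisy closed-loop data. It
is needed for Theorem~\ref{thm:gp} only.

\begin{assum}\label{ass:gp}
For a known constant $\f_0$, such as gravity, each component of $\f-\f_0$ and
$\f_\omega$ has norm at most $B$ in the reproducing kernel Hilbert space of
$\exp(-\nrm{\s-\s'}^2/(2l_0^2))$, on $\R^6$ and on the state space embedded in
$\R^{18}$, respectively. Each component of a sample is the function value plus
independent $\mathcal N(0,\sigma^2)$ noise. The numbers $B,l_0,\sigma>0$ are
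known.
\end{assum}

Let $\g$ stand for $\f-\f_0$ or $\f_\omega$, and write $\s$ for its argument.
The two functions are sampled and learned separately. Fix $\delta\in(0,1)$.
For each level $j\ge1$ we keep a zero-mean GP~\cite{rasmussen} with its own
data, Gram matrix $K_j$, posterior means $\mu_{j,i}$, $i=1,2,3$, and posterior
standard deviation $\sigma_j$. Level $j$ is offered the samples numbered
$j,j+1,\dots$ and stores one if and only if $\sigma_j>2^{-j}$ at its input. Set
\begin{align*}
\beta_j=B+\sqrt{\log\det(I+\sigma^{-2}K_j)+2\log\tfrac{6\cdot2^j}{1-\delta}}.
\end{align*}
After $n$ samples, the prediction $\hat g_{n,i}(\s)$ and the width $b_n(\s)$ are
the numbers
\begin{align*}
&\inf_{j,\s'}\big\{\mu_{j,i}(\s')+\beta_j\sigma_j(\s')
+B\nrm{\s-\s'}/l_0\big\},\\
&\inf_{j,\s'}\big\{\beta_j\sigma_j(\s')+B\nrm{\s-\s'}/l_0\big\},
\end{align*}
each clipped to $[-B,B]$. Both are $B/l_0$-Lipschitz. The levels and the
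counting argument below are adapted from bandit theory~\cite{valko,he}, and the
infimum is McShane's envelope~\cite{mcshane}.

For a sampling period $T_s$, let $n(t)=\lfloor t/T_s\rfloor$. Sample $n+1$ is
the reading at the first time in $[nT_s,(n+1)T_s]$ at which
$\max\{b_{n-1},b_n\}(\s(t))$ attains its maximum $\bar b_n$ over this period,
with $b_{-1}=B$. It is passed to the oracle at the end of the period. Ties in
the controller are broken by a measurable rule, so the input of a sample is
determined by the earlier noise.

\begin{lem}\label{lem:gp}
Let Assumption~\ref{ass:gp} hold, and let the motion stay in a deterministic
compact set. With probability at least $\delta$, we have
$\nrm{\g-\hat\g_n}\le4b_n$ everywhere and for all $n$. Moreover, for all
$\eps\in(0,1/2)$,
\begin{align*}
\#\{n:\bar b_n>\eps\}\le C'\eps^{-2}\log^{38}(1/\eps).
\end{align*}
\end{lem}
\begin{proof}
We use two known results. First, for predictable inputs and with probability at
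least $1-\delta'$, the error of a posterior mean is at most
$B+(\log\det(I+\sigma^{-2}K_j)+2\log(1/\delta'))^{1/2}$ posterior standard
deviations, at all inputs and all stages~\cite[Ch.~3]{abbasi}; see
also~\cite[Theorem~1]{whitehouse}. Second, for $N$ points in a fixed ball of
$\R^d$, this log-determinant is at most
$C'\log^{d+1}(2+N)$~\cite[Theorem~5]{srinivas}.

A union bound over the six components and all levels gives
$|\mu_{j,i}-g_i|\le\beta_j\sigma_j$ with probability at least $\delta$. By the
reproducing property, $|g_i|\le B$ and $g_i$ is $B/l_0$-Lipschitz. Hence
$0\le\hat g_{n,i}-g_i\le2b_n$, which proves the first claim.

Each point stored by level $j$ increases its log-determinant by at least
$\log(1+\sigma^{-2}4^{-j})$. At every stage, the number $N_j$ of stored points
thus satisfies $N_j\le C'4^j\log^{19}(2+N_j)$. It follows that
$\log(2+N_j)\le C'j$, and so $N_j\le C'4^jj^{19}$ and $\beta_j^2\le C'j^{19}$.
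Suppose $n\ge j$ and level $j$ stores neither sample $n$ nor sample $n+1$. Then
$b_{n-1}$ and $b_n$ are at most $\beta_j2^{-j}$ at the input of sample $n+1$.
Therefore $\bar b_n\le C'j^{19/2}2^{-j}$ for all but $C'4^jj^{19}$ values of
$n$. Take the smallest $j$ for which this bound is at most $\eps$.
\end{proof}

\subsection{Tracking control}
The design parameters are $\Omega$ and a function $h$, the shortest time scale
that the controller may use. Let $H=1/(50\Omega)$, and let $C_0$ be a
sufficiently large absolute constant. The constants $C$ below do not depend on
$C_0$.

\begin{propy}\label{prop:design}
The agility satisfies $\Omega\ge C_0\max\{1,L,\nrm{\bm\omega(0)}\}$. The
function $h\in\mathcal C^1$ is positive, with $-1/2\le\dot h\le0$ and
$h(0)=\min\{H,\Omega/(C_0D)\}$. Its limit is $h_\infty\ge0$.
\end{propy}

Cycle $k$ starts at $t_k$ and consists of 15 slots of length $\theta_k$. We set
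$t_0=0$, $\theta_{-1}=2H$, $\rr_{-1}\equiv\rr(0)$, $u_{-1}\equiv0$ and
\begin{align*}
\nrm{\z}_\theta=\nrm{\z_p}/\theta^2+\nrm{\z_v}/\theta.
\end{align*}

\emph{1) Plan.} Choose a plan $(\rr_k,u_k)$ on $[t_k,t_k+1/\Omega]$ that
minimizes the essential supremum of $\nrm{\rr_ku_k-\hat\F_{n(t_k)}}$. Change the
sign of both entries if necessary, so that
$\rr_k(t_k)^\top\rr_{k-1}(t_k)\ge0$.

A minimizer exists. For a given direction curve and sign pattern, the best
thrust is a pointwise projection onto a ray. The residual is then lower
semicontinuous in the curve and the reversal time, and these range over a
compact set by the Arzel\`a--Ascoli theorem.

\emph{2) Slot length.} Let $\nu_k$ be the essential supremum of
$\nrm{\rr_ku_k-\rr_{k-1}u_{k-1}}$ on $[t_k,t_k+3H]$, and let
\begin{align}
\lambda_k=52\nrm{\z(t_k)}_{\theta_{k-1}/2}+\nu_k.\label{eq:level}
\end{align}
Call $\theta$ admissible if $\theta=H$, or if
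\begin{align}
\lambda_k<(\theta/H)^2(\lambda_k+\bar u)\label{eq:test}
\end{align}
holds for the mean $\bar u$ of $|u_k|$ on each of the 15 slots of length
$\theta$ after $t_k$. Then $\theta_k$ is the smallest admissible element of
$\{H,H/2,H/4,\dots\}$ that is at least $\max\{\theta_{k-1}/2,h(t_k)\}$.

\emph{3) Maneuver.} The thrust $u_k$ keeps its sign on slots 2--8 or on slots
9--15. Call these seven slots the block. Let $q$ be this sign times $1,-2,1$ on
the second, fourth and sixth slot of the block. Let $\chi_1$ ramp up, stay at
one, and ramp down on the first three slots of the block, and let $\chi_2$ do so
on the last three. Let $\chi_0$ ramp down on slot~1 of the cycle. All four
functions vanish elsewhere. With $\bm\zeta=\rr_{k-1}-\rr_k$, define
\begin{align*}
\bm v&=\rr_k+\chi_0\bm\zeta+\chi_1\bm\xi_1+\chi_2\bm\xi_2,\qquad
\tilde u=u_k+\lambda_kq,\\
\bm\gamma&=(\chi_1\bm\xi_1+\chi_2\bm\xi_2)\tilde u+\lambda_kq\,\rr_k.
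\end{align*}
The vectors $\bm\xi_1,\bm\xi_2\in\R^3$ solve the linear equations
\begin{align}
\int\bm\gamma\,dt=-\z_v(t_k),\quad\int(t-t_k)\bm\gamma\,dt=\z_p(t_k).
\label{eq:moments}
\end{align}
If $\lambda_k=0$, then $\z(t_k)=0$ and we take $\bm\xi_1=\bm\xi_2=0$.

\emph{4) Inputs.} With $\rr_c=\bm v/\nrm{\bm v}$, apply~\eqref{eq:torque} and
\begin{align}
\begin{split}
u&=\nrm{\bm v}\tilde u,\qquad\bm\alpha=\dot\w_c-(\w-\w_c)/h,\\
\w_c&=\rr_c\times\dot\rr_c+\Omega\,\rr\times\rr_c.
\end{split}\label{eq:law}
\end{align}

Repeated open-loop steering is a classical way to obtain
feedback~\cite{lucibello}, error-dependent sampling steps appear
in~\cite{levant07}, and the attitude loop uses a standard sliding
variable~\cite{slotine}. The point of the present construction is the
test~\eqref{eq:test}, which bounds the angular acceleration for every thrust
profile and every size of the error.

\begin{lem}\label{lem:cycle}
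For $\lambda_k>0$, the equations~\eqref{eq:moments} have a unique solution. The
command $\rr_c$ is $\mathcal C^1$, also between cycles, and
$\nrm{\ddot\rr_c}\le C\Omega^2$. In cycle $k$ we have
$|u|\le2|u_k|+3\lambda_k$ and
\begin{align*}
\nrm{\rr_cu-\rr_ku_k-\bm\gamma}\le2\nu_k,\qquad
\int\nrm{\bm\gamma}\,dt\le5\lambda_k\theta_k.
\end{align*}
\end{lem}
\begin{proof}
Write $\theta=\theta_k$ and $\lambda=\lambda_k$, and note $\Omega\theta\le1/50$.
We start with the block, for $\lambda>0$. Let $t_c$ be its center and
\begin{align*}
I_i=\int\chi_i\tilde u\,dt,\qquad
c_i=\frac1{I_i}\int(t-t_c)\chi_i\tilde u\,dt.
\end{align*}
The function $\chi_i\tilde u$ has constant sign. Thus
$|I_i|\ge\theta(\lambda+\bar u)$, with $\bar u$ taken on the slot where
$\chi_i=1$, and $c_1\le-\theta/2$, $c_2\ge\theta/2$. For
$\bm A_i=I_i\bm\xi_i$, the equations~\eqref{eq:moments} become
$\bm A_1+\bm A_2=\bm P$ and $c_1\bm A_1+c_2\bm A_2=\bm Q$, where
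\begin{align*}
\bm P&=-\z_v(t_k)-\lambda\textstyle\int q\,\rr_k\,dt,\\
\bm Q&=\z_p(t_k)+(t_c-t_k)\z_v(t_k)
-\lambda\textstyle\int q\,(t-t_c)\rr_k\,dt.
\end{align*}
They have a unique solution, and
$\nrm{\bm A_i}\le\nrm{\bm P}+\nrm{\bm Q}/\theta$. Integration against $q$ forms
a second difference with step $2\theta$, so
$\nrm{\int q\,\bm G\,dt}\le4\theta^3\sup\nrm{\ddot{\bm G}}$. On the block, the
second derivatives of $\rr_k$ and $(t-t_c)\rr_k$ are bounded by $\Omega^2$ and
$3\Omega$. Since $t_c-t_k\le12\theta$ and $\theta\ge\theta_{k-1}/2$,
\eqref{eq:level} gives
\begin{align*}
\nrm{\bm A_i}\le13\theta\nrm{\z(t_k)}_\theta
+\lambda\theta(4\Omega^2\theta^2+12\Omega\theta)\le\lambda\theta/2.
\end{align*}
Hence $\int\nrm{\bm\gamma}\le\nrm{\bm A_1}+\nrm{\bm A_2}+4\lambda\theta
\le5\lambda\theta$, and by admissibility
\begin{align}
\nrm{\bm\xi_i}\le\frac{\lambda}{2(\lambda+\bar u)}
\le\frac{\theta^2}{2H^2}\le\frac12.\label{eq:xi}
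\end{align}

Next we treat the change of plan, for $\lambda\ge0$. On slots 1--3 we have
$\rr_k^\top\rr_{k-1}\ge-6\Omega\theta\ge-1/2$. Therefore
$\nrm{\bm\zeta}\le2\nrm{\rr_k\times\rr_{k-1}}$, and
\begin{align}
|u_k|\nrm{\bm\zeta}\le2\nrm{(\rr_ku_k-\rr_{k-1}u_{k-1})\times\rr_{k-1}}
\le2\nu_k.\label{eq:zeta}
\end{align}
With $\nrm{\bm\zeta}\le2$, this gives
$(\lambda+|u_k|)\nrm{\bm\zeta}\le4\lambda$. By averaging and~\eqref{eq:test},
slots 1 and 3 each contain a point where $\nrm{\bm\zeta}\le4\theta^2/H^2$. For
$\theta=H$ this is trivial. The mean of $\dot{\bm\zeta}$ between the two points
has norm at most $8\theta/H^2$. As $\nrm{\ddot{\bm\zeta}}\le2\Omega^2$, we obtain
$\nrm{\dot{\bm\zeta}}\le C\Omega^2\theta$ and
$\nrm{\bm\zeta}\le C\Omega^2\theta^2$ on slot~1.

On slot~1, $\bm v$ is a convex combination of two unit vectors at an angle of at
most $2\pi/3$. Together with~\eqref{eq:xi}, this shows
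$1/2\le\nrm{\bm v}\le3/2$ throughout the cycle, which bounds $|u|$. The
estimates for $\bm\xi_i$, $\bm\zeta$ and the ramps give
$\nrm{\dot{\bm v}}\le C\Omega$ and $\nrm{\ddot{\bm v}}\le C\Omega^2$, and thus
$\nrm{\ddot\rr_c}\le C\Omega^2$. The command agrees to first order with
$\rr_{k-1}$ at $t_k$ and with $\rr_k$ at $t_{k+1}$. Finally,
$\rr_cu-\rr_ku_k-\bm\gamma=\chi_0\bm\zeta u_k$, which is bounded
by~\eqref{eq:zeta}.
\end{proof}

To state the main result, let $U=\sup\nrm{\F}+2\sup\kappa$ and
\begin{align*}
\rho_*(t)&=\bar\rho(t)+\kappa(t)+Uh(t)\bar\rho_\omega(t)/\Omega,\\
E(t)&=\ee^{-\Omega t/4}\big(\nrm{\z(0)}_{1/\Omega}+U\big)
+\sup_{t'\le t}\ee^{-\Omega(t-t')/4}\rho_*(t').
\end{align*}

\begin{thm}\label{thm:upper}
Consider the system~\eqref{eq:sys} under Assumptions~\ref{ass:err}
and~\ref{ass:fly}, with Property~\ref{prop:design} and the control
law~\eqref{eq:torque},~\eqref{eq:law}. For every initial position, velocity and
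attitude, the motion exists for all $t\ge0$ and has the following properties.

(i) The rotation satisfies $\nrm{\bm\omega}\le C\Omega$ and
$\nrm{\dot{\bm\omega}}\le C(\Omega^2+D)$. Moreover, $|u|\le2U+CE$ and
\begin{align}
\Omega^2\nrm{\z_p(t)}+\Omega\nrm{\z_v(t)}\le CE(t).\label{eq:iss}
\end{align}

(ii) Let $\vartheta$ be the reaction time of $\F$. For every $\rho>0$ with
$\limsup_{t\to\infty}\rho_*(t)\le\rho$,
\begin{align}
\begin{split}
\limsup_{t\to\infty}\nrm{\z_p(t)}&\le C\rho\max\{\vartheta(\rho),h_\infty\}^2,\\
\limsup_{t\to\infty}\nrm{\z_v(t)}&\le C\rho\max\{\vartheta(\rho),h_\infty\}.
\end{split}\label{eq:main}
\end{align}
\end{thm}

\begin{rem}
The control law neither differentiates the oracle nor has a singularity at
$u=0$. The bounds on the rotation do not depend on the initial tracking error or
on the force error. If $h_\infty=0$, the torque error drops out
of~\eqref{eq:main}.
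\end{rem}

The proof first bounds the attitude error, then shows that $\lambda_k$ contracts
from cycle to cycle, and finally bounds the slot length.

\begin{proof}
\emph{Attitude.} Let $\bm\eta=\w-\w_c$ and $\varphi=\nrm{\rr-\rr_c}$. Then
$\bm\eta(0)=\w(0)$, $\varphi(0)=0$ and $\dot{\bm\eta}=-\bm\eta/h+\bm\Delta$.
Furthermore,
\begin{align*}
\varphi\dot\varphi=-\Omega\nrm{\rr\times\rr_c}^2-\bm\eta^\top(\rr\times\rr_c)
\end{align*}
with $\nrm{\rr\times\rr_c}^2=\varphi^2(1-\varphi^2/4)$. As long as
$\varphi\le1$, we therefore have
\begin{align}
h\tfrac{d}{dt}\nrm{\bm\eta}\le-\nrm{\bm\eta}+h\bar\rho_\omega,\qquad
\dot\varphi\le-\tfrac\Omega2\varphi+\nrm{\bm\eta}.\label{eq:att}
\end{align}
By Property~\ref{prop:design}, $\nrm{\bm\eta}\le\Omega/C_0$ and
$\varphi\le2/C_0$, so~\eqref{eq:att} holds throughout. Since $1/h\ge50\Omega$,
comparison for $\ee^{\Omega t/4}\nrm{\bm\eta}$ and $\ee^{\Omega t/4}\varphi$
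also gives $U\varphi\le CE$. As $\dot h\ge-1/2$, the quotient
$y=\nrm{\bm\eta}/h$ obeys $h\dot y\le-y/2+D$. Hence
$y\le\max\{y(0),2D\}\le C(\Omega^2+D)$. With Lemma~\ref{lem:cycle}
and~\eqref{eq:law}, this proves the bounds on $\nrm{\bm\omega}=\nrm{\w}$ and
$\nrm{\dot{\bm\omega}}=\nrm{\dot\w}$.

\emph{Contraction.} A plan for $\F$ competes in step~1, so
\begin{align}
\nrm{\rr_ku_k-\hat\F_{n(t_k)}}\le\kappa(t_k),\quad
\nrm{\rr_ku_k-\F}\le2\kappa(t_k).\label{eq:fit}
\end{align}
Thus $|u_k|\le U$, $\nu_0\le U$, and $\nu_k\le2\kappa(t_k)+2\kappa(t_{k-1})$ for
$k\ge1$. The function $\ee^{\Omega t/4}E(t)$ is nondecreasing, and a cycle lasts
at most $0.3/\Omega$. Hence $E(t')\le1.1E(t)$ for $t_k\le t'\le t\le t_{k+1}$,
and $\nu_k\le CE(t_k)$.

In cycle $k$, equation~\eqref{eq:equiv} reads $\ddot\z_p=\bm\gamma+\bm d$ with
\begin{align*}
\bm d&=(\rr-\rr_c)u+(\rr_cu-\rr_ku_k-\bm\gamma)\\
&\quad+(\rr_ku_k-\hat\F_{n(t_k)})+(\f(\x)-\hat\f_{n(t_k)}(\x_d)).
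\end{align*}
Let $\bar d$ and $Z$ be the essential suprema of $\nrm{\bm d}$ and
$\nrm{\z}_{\theta_k}$ on $[t_k,t]$, where $t\le t_{k+1}$ is in the interval of
existence. Two integrations and Lemma~\ref{lem:cycle} give
$Z\le C(\lambda_k+\bar d)$. Estimating the four terms of $\bm d$, with
$\nrm{\z}\le HZ$, gives
\begin{align*}
\bar d\le CE(t)+6\lambda_k/C_0+LHZ.
\end{align*}
Since $LH\le1/C_0$, for large $C_0$ it follows that
\begin{align}
\bar d\le CE(t)+C\lambda_k/C_0.\label{eq:d}
\end{align}
In particular, the state cannot escape during the cycle. The cycles do not
accumulate, because $\theta_k\ge h(t_k)$. So the motion exists for all time.

By~\eqref{eq:moments}, the contributions of $\z(t_k)$ and $\bm\gamma$ to
$\z(t_{k+1})$ cancel. Only $\bm d$ remains, and for $t=t_{k+1}$ we get
\begin{align*}
\nrm{\z(t_{k+1})}_{\theta_k/2}\le(4\cdot15^2/2+2\cdot15)\,\bar d.
\end{align*}
For large $C_0$, \eqref{eq:level} and~\eqref{eq:d} now yield
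$\lambda_{k+1}\le\lambda_k/2+CE(t_{k+1})$. Starting from $\lambda_0\le CE(0)$,
induction gives
\begin{align}
\lambda_k+\nrm{\z(t)}_{\theta_k}\le CE(t),\qquad t_k\le t\le t_{k+1}.
\label{eq:key}
\end{align}
As $\theta_k\le1/\Omega$, this completes the proof of (i).

\emph{Slot length.} For large $t$ we have $E(t)\le2\rho$. For large $k$,
therefore, $\lambda_k\le C\rho$ and, by~\eqref{eq:fit},
$|u_k|\ge\nrm{\F}-4\rho$. Write $\vartheta=\vartheta(\rho)$ and
$a=a(\vartheta)$. If $a\le32\rho$, then~\eqref{eq:react} gives
$\Omega\vartheta\ge1/6$, and so $\theta_k\le H\le\vartheta$.

Now let $a>32\rho$. Then $\Omega^2\vartheta^2a\ge\rho/2$. The mean of $\nrm{\F}$
is at least $a/2$ on all late intervals of length $\vartheta$, and hence at
least $a/4$ on all late intervals of length $\theta\ge\vartheta$. On such slots
$\bar u\ge a/8$, and the right side of~\eqref{eq:test} is at least
$(\theta/\vartheta)^2\rho/16$. Consequently, there is an absolute $C_1\ge1$ such
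that every $\theta\in[C_1\vartheta,H]$ is admissible for large $k$, and
\begin{align*}
\theta_k\le\max\{\theta_{k-1}/2,\;2h(t_k),\;2C_1\vartheta\}.
\end{align*}
In both cases $\limsup_k\theta_k\le C\max\{\vartheta,h_\infty\}$. Inserting this
in~\eqref{eq:key} proves (ii).
\end{proof}

\begin{rem}
The proof establishes (i) up to any time until which Assumption~\ref{ass:err}
holds. It therefore suffices to have the error bounds on a neighborhood of the
set of states described by (i). The motion then cannot leave this set.
\end{rem}

\begin{cor}\label{cor:exp}
In Theorem~\ref{thm:upper}, let $h_\infty=0$ and
$\limsup(\bar\rho+\kappa)\le\rho$. If $\nrm{\F}\ge a_0$, then
\begin{align*}
\limsup_{t\to\infty}\nrm{\z_p(t)}\le\frac{C\rho^2}{\Omega^2(\rho+a_0)}.
\end{align*}
Alternatively, let $\F$ be continuous and periodic, with finitely many zeros
$t_i^*$ per period, near which $\nrm{\F(t)}\asymp|t-t_i^*|^{m_i}$. Put
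$m=\max m_i$, and $m=0$ if there are no zeros. As $\rho\to0$, the ultimate
position and velocity errors are
\begin{align*}
O\big(\rho^{\frac{m+4}{m+2}}\big)\quad\text{and}\quad
O\big(\rho^{\frac{m+3}{m+2}}\big).
\end{align*}
\end{cor}
\begin{proof}
In the first case $a\ge a_0$ in~\eqref{eq:react}. In the second,
$a(\theta)\asymp\theta^m$ on $(0,1/\Omega]$, so
$\vartheta(\rho)\asymp\rho^{1/(m+2)}$.
\end{proof}

In case (a) of Remark~\ref{rem:cases}, the linear bound of~\cite{source} thus
becomes quadratic for the position and of power $3/2$ for the velocity.

\subsection{Optimality}
We now show that these orders cannot be improved, not even by a controller that
knows $\f$ and has unlimited thrust.

\begin{thm}\label{thm:lower}
Let $\hat\f$ be $L$-Lipschitz and $\Omega\ge\max\{1,L\}$. Let
$\x_d\in\mathcal C^2$ and $\dot\x_d$ be bounded, with $\nrm{\dot\x_d}\ge v_0>0$
and $\nrm{\ddot\x_d}\le\Omega v_0$. Let $\vartheta$ be the reaction time of
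$\F=\ddot{\bm p}_d-\hat\f(\x_d)$, and let $M\ge1$. For every sufficiently small
$\rho>0$, there is a Lipschitz $\f$ with $\sup\nrm{\f-\hat\f}\le\rho$ such that
every motion of~\eqref{eq:sys} with locally integrable thrust and
$\nrm{\ddot\rr}\le M\Omega^2$ satisfies
\begin{align}
\limsup_{t\to\infty}\nrm{\z(t)}\ge c\rho\vartheta(\rho).\label{eq:low1}
\end{align}
If the motion also satisfies $\limsup\nrm{\z}\le c_*\rho/(1+L)$, then
\begin{align}
\begin{split}
\limsup_{t\to\infty}\nrm{\z_p(t)}&\ge c\rho\vartheta(\rho)^2,\\
\limsup_{t\to\infty}\nrm{\z_v(t)}&\ge c\rho\vartheta(\rho).
\end{split}\label{eq:low2}
\end{align}
Here $c_*>0$ is absolute and $c>0$ depends on $M$ only.
\end{thm}
\begin{proof}
Fix an eight-dimensional space $\mathcal V$ of smooth functions with compact
support in $(0,1)$, equipped with the $L^2$ inner product. Let $K\ge1$ bound
$|\psi|,|\psi'|,|\psi''|$ for all unit vectors $\psi\in\mathcal V$. Set
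$c_*=1/(24K)$, $j=\lceil24K\sqrt M\rceil$ and $\ell=\vartheta(\rho)/j$.

\emph{Construction of $\f$.} Choose $t_i\to\infty$ such that the mean of
$\nrm{\F}$ on $[t_i,t_i+\ell]$ tends to $a(\ell)$. The function $\F$ is bounded
and Lipschitz. Along a subsequence, therefore, $\x_d(t_i+\ell s)\to\bm X(s)$ in
$\mathcal C^1[0,1]$ and $\F(t_i+\ell s)\to\bm\Phi(s)$ uniformly.
By~\eqref{eq:react} and~\eqref{eq:super},
\begin{align}
\Omega^2\ell^2\int_0^1\nrm{\bm\Phi}\,ds=\Omega^2\ell^2a(\ell)\le\rho/j^2.
\label{eq:weak}
\end{align}
As $\ell\le1/(2\Omega)$, the component of $\bm X$ along $\bm X'(0)$ increases at
a rate of at least $\ell v_0/2$. Inverting it and extending by constants gives a
function $T\colon\R^6\to[0,1]$ with Lipschitz constant $2/(\ell v_0)$ and
$T(\bm X(s))=s$. Choose orthonormal $\psi_1,\psi_2\in\mathcal V$ that are
orthogonal to the six components of $\bm\Phi(s)$ and $s\bm\Phi(s)$. With the
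standard basis vectors $\bm e_1,\bm e_2$, set $\f=\hat\f+\bm q$, where
\begin{align*}
\bm q(\x)=\frac{\rho}{2K}\big(\psi_1(T(\x))\bm e_1+\psi_2(T(\x))\bm e_2\big).
\end{align*}
Then $\nrm{\bm q}\le\rho$. The Lipschitz constant of $\bm q$ is at most
$2\rho/(\ell v_0)$. This is at most one for small $\rho$, since
$\rho/\vartheta(\rho)\le\Omega(\rho(\rho+\sup\nrm{\F}))^{1/2}$.

\emph{Estimate.} Suppose $\limsup\nrm{\z}\le c_*\rho/(1+L)$. On the $i$th
window we use the variable $s=(t-t_i)/\ell$, and primes denote derivatives in
$s$. Then $\nrm{\rr'}\le\sqrt M/j$ and $\nrm{\rr''}\le M\Omega^2\ell^2\le1$. The
cross product of~\eqref{eq:equiv} with $\rr$ eliminates the thrust:
\begin{align*}
\rr\times\ddot\z_p=\rr\times\big(\bm q(\bm X)-\bm\Phi+\bm d\big).
\end{align*}
Here $\nrm{\bm d}\le(1+L)\nrm{\z}+o(1)\le2c_*\rho$ for large $i$. For at least
one $\iota\in\{1,2\}$ we have $\nrm{\rr(t_i)\times\bm e_\iota}\ge1/\sqrt2$. Let
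$\psi=\psi_\iota$. Orthonormality and $\int|\psi|\le1$ give
\begin{align*}
\Big\Vert\int_0^1\psi\,\rr\times\bm q(\bm X)\,ds\Big\Vert
\ge\frac{\rho}{2\sqrt2K}-\frac{\rho\sqrt M}{j}.
\end{align*}
The first-order Taylor polynomial of $\rr$ does not contribute to
$\int\psi\,\rr\times\bm\Phi\,ds$. By~\eqref{eq:weak}, this integral thus has
norm at most $KM\rho/j^2$. With our choice of $j$ and $c_*$,
\begin{align*}
\Big\Vert\int_0^1\psi\,\rr\times\ddot\z_p\,ds\Big\Vert\ge\frac{\rho}{6K}.
\end{align*}
Integration by parts shows that the last integral equals both
$-\ell^{-1}\int(\psi\rr)'\times\z_v\,ds$ and
$\ell^{-2}\int(\psi\rr)''\times\z_p\,ds$. We have $\nrm{(\psi\rr)'}\le2K$ and
$\nrm{(\psi\rr)''}\le4K$. So on every late window, $\nrm{\z_v}$ reaches
$\rho\ell/(12K^2)$ and $\nrm{\z_p}$ reaches $\rho\ell^2/(24K^2)$. This
proves~\eqref{eq:low2}, and~\eqref{eq:low1} in the present case. In the
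remaining case, \eqref{eq:low1} follows from
$\vartheta\le1/\Omega\le2/(1+L)$.
\end{proof}

\begin{rem}\label{rem:match}
Suppose in addition that $\F$ is flyable. Apply Theorem~\ref{thm:upper} with the
oracle $\hat\f$, $\kappa=0$, $h_\infty=0$ and $D\le\Omega^2$. The closed loop
then satisfies $\nrm{\ddot\rr}\le M\Omega^2$ with an absolute $M$. For large
$C_0$ it also satisfies $\limsup\nrm{\z}\le C\rho/\Omega\le c_*\rho/(1+L)$. The
upper and lower bounds therefore concern the same class of motions, and for each
such reference they differ by absolute factors only.
\end{rem}

\subsection{Convergence under online learning}
The lower bound concerns a fixed prediction error. If the true demand is flyable
and learning continues, the error vanishes even at fixed bandwidth. A general
reference may enter an unexplored region arbitrarily late, so we measure the
speed of convergence by the total time spent above each error level.

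\begin{thm}\label{thm:gp}
Let Assumption~\ref{ass:gp} hold, let $\x_d$ be bounded, and let
$\F=\ddot{\bm p}_d-\f(\x_d)$ be flyable. Use the oracle of Section~\ref{sec:gp}
with $T_s\ge1/\Omega$. Let Property~\ref{prop:design} hold with $L=2B/l_0$,
$D=4B\nrm{J^{-1}}$ and constant $h$. Then, with probability at least $\delta$,
we have $\z(t)\to0$, and for all $\eps\in(0,1/2)$ the set
$\{t\ge0:\nrm{\z(t)}>\eps\}$ has Lebesgue measure at most
\begin{align*}
C'\eps^{-2}\log^{39}(1/\eps).
\end{align*}
The constant $C'$ is deterministic and independent of $\eps$.
\end{thm}
\begin{proof}
Both $\f$ and $\hat\f_n$ are $L$-Lipschitz, and because of the clipping all
prediction errors are at most $4B$. So Theorem~\ref{thm:upper} applies on every
sample path with $\bar\rho=\kappa=4B$. It confines the motion to a deterministic
compact set, and Lemma~\ref{lem:gp} applies.

Let $W(t)\le B$ be the largest of the numbers $\bar b_{n(t)}$ and
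$\bar b_{n(t)+1}$ for the two learned functions. Since $T_s\ge1/\Omega$, it
bounds the widths $b_{n(t)}$ along the motion on $[t,t+1/\Omega]$. On the event
of Lemma~\ref{lem:gp}, Assumptions~\ref{ass:err} and~\ref{ass:fly} thus also
hold with $\bar\rho=4W$, $\bar\rho_\omega=4\nrm{J^{-1}}W$ and
\begin{align*}
\kappa(t)=4W(t)+2L\max_{t\le t'\le t+1/\Omega}\nrm{\z(t')}.
\end{align*}
Fix $t_*$, and for bounded functions let
$[y]=\sup_t\ee^{-\Omega|t-t_*|/4}\nrm{y(t)}$. The triangle inequality in the
exponent gives
\begin{align*}
[E]\le C'\ee^{-\Omega t_*/4}+[\rho_*],\qquad[\rho_*]\le C'[W]+3L[\z].
\end{align*}
By~\eqref{eq:iss}, $[\z]\le C[E]/\Omega$. As $L/\Omega\le1/C_0$, the term with
$[\z]$ can be absorbed, and
\begin{align*}
\nrm{\z(t_*)}\le[\z]\le C'\big(\ee^{-\Omega t_*/4}+[W]\big).
\end{align*}
Hence $\nrm{\z(t_*)}>\eps$ is possible only within a time $C'\log(1/\eps)$ of
$t=0$ or of a sampling period in which $W>\eps/C'$. By Lemma~\ref{lem:gp}, there
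are at most $C'\eps^{-2}\log^{38}(1/\eps)$ such periods. This bounds the measure
of the set. It also shows that the set is bounded for each $\eps$, so
$\z(t)\to0$.
\end{proof}

\section{Analytical example}\label{sec:ex}
Consider a vehicle whose oracle knows gravity only, $\hat\f=-g\bm e_3$, in a
wind field that exerts a force of at most $\rho$. The reference is the vertical
oscillation $\bm p_d(t)=-A\cos(t)\bm e_3$ with $A>0$. Then
$\nrm{\dot\x_d}=\nrm{\ddot\x_d}=A$ and
\begin{align*}
\F(t)=(g+A\cos t)\,\bm e_3.
\end{align*}
This demand is flyable once $1/\Omega$ is shorter than the distance between its
sign changes. For large $\Omega$, Remark~\ref{rem:match} applies. Solving
\eqref{eq:react} for small $\rho$ gives the following orders of the optimal
worst-case errors.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{cccc}
\hline
Amplitude & $a(\theta)$ as $\theta\to0$ & Position & Velocity\\
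\hline
$A<g$ & $g-A$ & $\rho^{2}$ & $\rho^{3/2}$\\
$A=g$ & $g\theta^2/24$ & $\rho^{3/2}$ & $\rho^{5/4}$\\
$A>g$ & $\sqrt{A^2-g^2}\,\theta/4$ & $\rho^{5/3}$ & $\rho^{4/3}$\\
\hline
\end{tabular}
\end{center}

For $A<g$, the bound of~\cite{source} is of order $\rho$ for both errors. For
$A\ge g$, the control law of~\cite{source} is singular on the reference itself.
The hardest reference is the one that just touches free fall. A more aggressive
one passes through zero thrust quickly and can be tracked with a better
exponent. If a periodic reference contains a whole ballistic arc, then
$a(\theta)=0$ for small $\theta$, the reaction time stays bounded away from
zero, and both bounds are linear in $\rho$.

\section*{Conclusion}
For sufficiently agile vehicles with reversible thrust, the effect of a force
prediction error on tracking is governed by the reaction time~\eqref{eq:react}.
The proposed control law attains the resulting bounds through free fall and
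under infinitely many model updates. For small errors and smooth bounded flyable
references that never rest, the bounds are optimal up to absolute factors in the
sense of Remark~\ref{rem:match}. For dynamics in a known kernel ball and bounded
flyable references, a GP oracle drives the error to zero with high probability.
The constants in our proofs are large and have not been optimized, and no
simulation is reported. Thrust dynamics, noisy state measurements and small
agility margins are not covered.

\begin{thebibliography}{99}

\bibitem{frazzoli}
E.~Frazzoli, M.~A. Dahleh, and E.~Feron, ``Trajectory tracking control design
for autonomous helicopters using a backstepping algorithm,'' in {\em Proc.
American Control Conference}, 2000.

\bibitem{lee}
T.~Lee, M.~Leok, and N.~H. McClamroch, ``Nonlinear robust tracking control of a
quadrotor UAV on SE(3),'' arXiv:1109.4457, 2011.

\bibitem{source}
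T.~Beckers, L.~J. Colombo, S.~Hirche, and G.~J. Pappas, ``Online learning-based
trajectory tracking for underactuated vehicles with uncertain dynamics,''
arXiv:2009.06689, 2020.

\bibitem{safe}
T.~Beckers, L.~J. Colombo, and S.~Hirche, ``Safe trajectory tracking for
underactuated vehicles with partially unknown dynamics,'' {\em Journal of
Geometric Mechanics}, vol.~14, 2022.

\bibitem{dual}
O.~Yago Nieto, A.~Anahory Simoes, J.~I. Giribet, and L.~J. Colombo,
``Dual-quaternion learning control for autonomous vehicle trajectory tracking
with safety guarantees,'' arXiv:2601.03097, 2026.

\bibitem{umlauft}
J.~Umlauft and S.~Hirche, ``Feedback linearization based on Gaussian processes
with event-triggered online learning,'' {\em IEEE Transactions on Automatic
Control}, vol.~65, 2020.

\bibitem{lederer}
A.~Lederer, J.~Umlauft, and S.~Hirche, ``Episodic Gaussian process-based
learning control with vanishing tracking errors,'' arXiv:2307.04415, 2023.

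\bibitem{boffi}
N.~M. Boffi, S.~Tu, and J.-J.~E. Slotine, ``Nonparametric adaptive control and
prediction: Theory and randomized algorithms,'' {\em Journal of Machine
Learning Research}, vol.~23, 2022.

\bibitem{pct1}
I.~J. Willebeek-LeMair and C.~A. Woolsey, ``Practical complete tracking with
pivoted unidirectional actuation,'' arXiv:2604.05979, 2026.

\bibitem{pct2}
I.~Willebeek-LeMair and C.~Woolsey, ``Practical complete tracking through
gimbaled unidirectional actuation with application to multirotor UAVs,''
arXiv:2610.31962, 2026.

\bibitem{levantlivne}
A.~Levant and M.~Livne, ``Weighted homogeneity and robustness of sliding mode
control,'' {\em Automatica}, vol.~72, pp.~186--193, 2016.

\bibitem{rasmussen}
C.~E. Rasmussen and C.~K.~I. Williams, {\em Gaussian Processes for Machine
Learning}. MIT Press, 2006.

\bibitem{valko}
M.~Valko, N.~Korda, R.~Munos, I.~Flaounas, and N.~Cristianini, ``Finite-time
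analysis of kernelised contextual bandits,'' in {\em Proc. Uncertainty in
Artificial Intelligence}, 2013.

\bibitem{he}
J.~He, D.~Zhou, and Q.~Gu, ``Uniform-PAC bounds for reinforcement learning with
linear function approximation,'' in {\em Advances in Neural Information
Processing Systems}, 2021.

\bibitem{mcshane}
E.~J. McShane, ``Extension of range of functions,'' {\em Bulletin of the
American Mathematical Society}, vol.~40, pp.~837--842, 1934.

\bibitem{abbasi}
Y.~Abbasi-Yadkori, {\em Online Learning for Linearly Parametrized Control
Problems}. PhD thesis, University of Alberta, 2013.

\bibitem{whitehouse}
J.~Whitehouse, Z.~S. Wu, and A.~Ramdas, ``On the sublinear regret of GP-UCB,''
in {\em Advances in Neural Information Processing Systems}, 2023.
arXiv:2307.07539.

\bibitem{srinivas}
N.~Srinivas, A.~Krause, S.~M. Kakade, and M.~W. Seeger, ``Information-theoretic
regret bounds for Gaussian process optimization in the bandit setting,'' {\em
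IEEE Transactions on Information Theory}, vol.~58, no.~5, pp.~3250--3265, 2012.

\bibitem{lucibello}
P.~Lucibello and G.~Oriolo, ``Robust stabilization via iterative state steering
with an application to chained-form systems,'' {\em Automatica}, vol.~37, 2001.

\bibitem{levant07}
A.~Levant, ``Finite differences in homogeneous discontinuous control,'' {\em
IEEE Transactions on Automatic Control}, vol.~52, no.~7, pp.~1208--1217, 2007.

\bibitem{slotine}
J.-J.~E. Slotine and W.~Li, {\em Applied Nonlinear Control}. Prentice Hall,
1991.

\end{thebibliography}
\end{document}
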